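# Tight Limits of Greedy Local Search with Relabeling for Competitive Profit Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketer who promotes $k$ products in a social network must choose at most $K$ seeds within a budget and label each seed with one product. Ni, Bai and Tang proposed the Singleton+Greedy-Local-Search algorithm for this problem, which recomputes all labels after each swap, and stated an approximation ratio of $0.158$. We disprove this guarantee and determine the true one. For all $k\ge2$ and $K\ge 9$, we construct a network on which the algorithm never halts, whatever order the relabeling uses. With any stopping rule added, its worst-case ratio is exactly $1/K$. For general monotone $k$-submodular objectives, the obstruction extends to every memoryless relabeling subroutine that makes subexponentially many queries on the current seeds, when the number of swaps is subexponential. On runs that do halt, with a worst-case scanning order, the ratio for general objectives is still $1/K$, and returning the best iterate raises it only to $\Theta(1/\sqrt K)$. Finally, rejecting each relabeling that lowers the profit gives ratio $1/6$.

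**Keywords:** Social Network · Profit Maximization · $k$-submodular · Local Search · Lower Bound

## 1 Introduction

In viral marketing, a company pays a few users of a social network to adopt a product and relies on them to influence others. Kempe *et al.* [1] turned the choice of these seed users into an optimization problem. A company with several products faces a second decision, namely which product each seed should promote. We call this product the *label* of the seed.

Ni, Bai and Tang [2] model both decisions in the Profit Maximization Problem for Competitive Influence Spread (PMPCIS), which has $k$ products, a budget $B$ and a limit of $K$ seeds. They treat it as monotone $k$-submodular maximization and adapt the greedy local search of Sarpatwar *et al.* [3]. Their Singleton+Greedy-Local-Search algorithm (SGLS) has a distinctive step: after every swap, it discards the labels and recomputes them greedily. Their Theorem 1 states that SGLS has ratio $\frac16(1-e^{-3})\approx0.158$.

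How far can this ratio be raised by a sharper analysis, a better scanning order, or a better labeling subroutine? One relabeling loses at most half of the profit, so one might expect only the constant to be at stake. We show that repeated relabeling destroys the constant altogether. Our contributions are as follows.

- For $k\ge2$ and $K\ge9$, we give a PMPCIS instance on which SGLS never halts, under any scanning orders and any tie-breaking. With any stopping rule, the ratio is exactly $1/K$, which the best single seed already achieves (Theorem 1).
- For general monotone $k$-submodular objectives, we consider any randomized memoryless relabeling rule that makes $Q$ queries on the current seeds. After $t$ swaps, its ratio is at most $1/K+t(Q+1)/k^K$ (Theorem 2).
- For runs that halt, with a worst-case scanning order, the ratio for general objectives is exactly $1/K$ (Theorem 3). Returning the best iterate makes it $\Theta(1/\sqrt K)$, and the bad example is a two-product PMPCIS instance (Theorem 4). So the guarantee of [2] fails even when an answer is returned.
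- A version that keeps the swapped labels whenever they are better always halts and has ratio at least $1/6$ (Theorem 5).

## 2 Related Work

**Profit Maximization with Several Products:** Bharathi *et al.* [4] study competing cascades, and Zhang *et al.* [5] study the profit from several products under one budget. The PMPCIS objective is monotone and submodular on user-product pairs, subject to a partition matroid and two knapsack constraints. Hence the algorithm of Chekuri *et al.* [6] gives ratio $1-1/e-\epsilon$. Our bounds concern the method of [2], not the approximability of the problem.

**$k$-Submodular Maximization:** For unconstrained monotone objectives, Ward and Živný [7] show that greedy labeling has ratio $1/2$. Iwata *et al.* [8] obtain $k/(2k-1)$, which Chen [9] proves optimal in the value oracle model. Theorem 2 applies to this optimal algorithm too. Ohsaka and Yoshida [10] obtain $1/2$ under a size constraint. Under a fixed number of knapsack constraints, Zhou *et al.* [11] and Chen *et al.* [12] obtain $1/2-\epsilon$ by other methods, which our examples do not affect.

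**Greedy and Local Search Algorithms:** Sarpatwar *et al.* [3] combine swaps with the density analysis of Sviridenko [13] for ordinary submodular functions, where there are no labels. Tang *et al.* [14] analyze Greedy+Singleton for $k$-submodular functions under one knapsack, and Baliga *et al.* [15] determine its exact ratio for $k=1$. To our knowledge, the guarantee of SGLS has not been questioned before.

## 3 Diffusion Model and Problem Definition

### 3.1 The Diffusion Model

In the Independent Cascade (IC) model on a directed graph $G=(V,E)$, each newly active node $u$ has one independent chance to activate each out-neighbor $v$, and succeeds with probability $p_{uv}$. The spread $\sigma(S)$ is the expected number of nodes activated from the seed set $S$, seeds included.

In our networks, all probabilities equal 1 and every edge goes from a *source* to a *leaf*. Thus $\sigma(S)$ counts $S$ together with its out-neighbors. A leaf with only one in-neighbor is *private* to it. Any node may be chosen as a seed.

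### 3.2 Problem Formulation

A *solution* $A$ is a set of pairs $(a,d)\in V\times[k]$ in which no node repeats. Its *support* $U(A)$ is the set of its nodes. We write $A+(a,d)$ for adding a pair, and $A-y$ or $A-R$ for deleting a node or a set of nodes. For $a\notin U(A)$, let
$$\Delta_{a,d}f(A)=f(A+(a,d))-f(A).$$
By [7], $f$ is monotone $k$-submodular exactly when these marginal gains are nonnegative and do not increase as $A$ grows.

Throughout, $k\ge2$, $f$ is monotone $k$-submodular, $f(\varnothing)=0$, and the costs satisfy $0<c(a)\le B$.

**Problem 1.** *Maximize $f(A)$ subject to $c(U(A))\le B$ and $|A|\le K$. PMPCIS is the case $f(A)=\sum_d p_d\,\sigma(S_d)$, where $p_d$ is the unit profit of product $d$ and $S_d$ is the set of seeds with label $d$.*

Let OPT be the optimal value and $M_0$ the largest value of a single pair. Submodularity gives
$$M_0\ge \mathrm{OPT}/K. \tag{1}$$

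### 3.3 The Algorithm

The subroutine $\mathrm{Greedy}(S)$ scans $S$ and gives each node a label of largest marginal gain with respect to the nodes already labeled. The scanning order is left open in [2]. Algorithms 2–4 of [2] then proceed as follows.

**Algorithm SGLS**

1. Find a best single pair.
2. Start from $A=\varnothing$. Among the unexamined nodes, choose $(x,d)$ maximizing the density $\rho=\Delta_{x,d}f(A)/c(x)$. Add it if the budget allows, and discard $x$ otherwise. Repeat until $|A|=K$ or no node is left.
3. If $|A|=K$, repeat the following. Choose $x\notin U(A)$, $y\in U(A)$ and $d$ maximizing
$$\rho=\frac{f(A-y+(x,d))-f(A)}{c(x)}.$$
If there is no swap with $\rho>0$, or the chosen swap exceeds the budget, go to Step 4. Otherwise set $A\leftarrow\mathrm{Greedy}\big((U(A)\setminus\{y\})\cup\{x\}\big)$.
4. Return the best of the single pair, the result of Step 2, and the last $A$.

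The successive values of $A$ in Steps 2 and 3 are the *iterates*. Each is an output of Greedy on its support; in Step 2, the order is the order of selection. The numerator of $\rho$ is the *gain* of a move. A *stopping rule* may interrupt Step 3 at any time and return the best of the single pair and all iterates so far.

The proof in [2] invokes the recurrence of [3,13], which needs each iterate to exceed the previous one by the gain of the move. This holds before the call to Greedy, but it can fail afterwards. The case in which Step 2 ends with fewer than $K$ seeds is not affected.

## 4 Limits of the Algorithm

### 4.1 Properties of the Objective Function

The first lemma is the hybrid argument of [7], applied to a subset of the nodes.

**Lemma 1.** *Let $A$ be an output of $\mathrm{Greedy}(S)$, let $g_a$ be the marginal gain of $a$ when it was labeled, and put $g(R)=\sum_{a\in R}g_a$. For every solution $Z$ with support $R\subseteq S$,*
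$$f((A-R)\cup Z)\le f(A)+g(R),\qquad f(A-R)\ge f(A)-g(R).$$
*In particular, $f(Z)\le2f(A)$.*

*Proof.* Start from $(A-R)\cup Z$ and restore the labels of $A$ on $R$ in scanning order. When $a$ is treated, all earlier nodes carry their labels from $A$. So deleting $a$ loses at most $g_a$, by submodularity and the greedy choice. Adding it back loses nothing. This proves the first inequality.

If $A-R$ is built in scanning order, each of its nodes $a$ gains at least $g_a$. Since $g(S)=f(A)$, the second inequality follows. The last claim follows from the first by monotonicity. ∎

The second lemma is a folklore device: a sufficiently concave function of the size absorbs any bounded perturbation.

**Lemma 2.** *Let $h$ map the solutions on $n$ nodes into $[0,H]$, with $h(\varnothing)=0$. Then*
$$\hat h(A)=h(A)+H|A|(2n-|A|)$$
*is monotone $k$-submodular and at most $H(n^2+1)$. Its marginal gains at a solution of size $s$ lie in $[2H(n-s-1),\,2H(n-s)]$.*

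*Proof.* The second term has marginal gain $H(2n-2s-1)$, and $h$ changes this by at most $H$. The resulting intervals are nonnegative for $s\le n-1$, and each lies weakly below the preceding one. The bound on $\hat h$ follows from $|A|(2n-|A|)\le n^2$. ∎

### 4.2 A Network That Defeats Every Scanning Order

The construction uses ten nodes, of which the algorithm always holds nine. Every greedy labeling of the nine makes a mistake, and the tenth node can always profit from it.

**Theorem 1.** *For all $k\ge2$ and $K\ge9$, there is a PMPCIS instance with $O(K^2)$ nodes on which SGLS never halts, however the scanning orders are chosen and ties are broken. The best single pair and all iterates have profit at most $\mathrm{OPT}/K$. Hence SGLS with any stopping rule has worst-case ratio exactly $1/K$.*

*Proof.* Let $p_1=p_2=1$, let $p_d=1/20$ for $d\ge3$, and put $W=15K$. There are three kinds of sources.

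- The *core* consists of two sides $X$ and $Y$, with five nodes each. Three leaves are reached by all of $X$, and three other leaves by all of $Y$. For each $(x,y)\in X\times Y$, two further leaves are reached by exactly $x$ and $y$. Each core node has spread 14.
- There are $K-9$ *fillers*, each with 14 private leaves and thus spread 15.
- There are $K$ *stars*, each with $W-1$ private leaves.

Core nodes and fillers cost 1. Stars and leaves cost $2W$, and $B=2WK$. Then $M_0=W$, and the stars give $\mathrm{OPT}=KW$.

A move that brings in a star or a leaf has density at most $1/2$. An unselected core node has marginal gain at least 1, since it counts itself. So Step 2 selects all fillers and then nine core nodes. Greedy never gives these nodes a label $d\ge3$, whose gain is at most $15/20<1$.

Consider a solution on the fillers and nine core nodes, with labels in $\{1,2\}$. Let $\alpha_d$ and $\beta_d$ count its nodes with label $d$ in $X$ and in $Y$. Let $\nu$ be the number of nonzero values among $\alpha_1,\alpha_2,\beta_1,\beta_2$. Counting the activated nodes gives
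$$f(A)=15(K-9)+99-2(\alpha_1\beta_1+\alpha_2\beta_2)+3\nu. \tag{2}$$

*Claim 1. In every output of Greedy on such a support, some side uses both labels.*

Consider the first time that a second node from one side is scanned. At most one node from the other side has been scanned. The label already used on the node's own side gains at most $1+10=11$. The other label gains at least $1+3+8=12$, so it is chosen.

*Claim 2. If some side uses both labels, a swap of two core nodes has gain at least 1.*

By symmetry, assume that the missing core node is in $X$ and that $\beta_1\le2$. Thus $\alpha_1+\alpha_2=4$ and $\beta_1+\beta_2=5$. Insert the missing node with label 1, and use (2).

- If $\alpha_2\ge2$, evict a node of $X$ with label 2. Then $\nu$ does not fall, and the gain is at least $2(\beta_2-\beta_1)\ge2$.
- If $\alpha_2\le1$ and $\beta_1\ge1$, evict a node of $Y$ with label 1. As $\alpha_1\ge3$, the gain is at least $2(\alpha_1-\beta_1+1)-3\ge1$.
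- If $\alpha_2\le1$ and $\beta_1=0$, then $X$ uses both labels, so $\alpha_2=1$. Evict the node of $X$ with label 2. The gain is $10-3=7$.

By the two claims, the best swap has density at least 1, so it brings in the missing core node. It does not evict a filler, which would give gain at most $14-15$. The swap therefore exchanges two core nodes, keeps the cost unchanged, and is accepted. The new support has the same form, so Step 3 continues forever.

Every iterate has profit at most $15K=W$. Together with (1), this gives the exact ratio. ∎

The same instance defeats the variant that considers only swaps within the budget. It also defeats the rules of stopping when a support repeats or when the profit fails to rise.

### 4.3 Other Relabeling Subroutines

A *memoryless relabeling rule* is a randomized algorithm that receives a set $S$ and returns a solution with support $S$. It may know the costs and query $f$ on solutions supported in $S$. Each call uses fresh random bits and no information from earlier calls. Greedy in a fixed or random order is such a rule, as are the algorithm of [8] and a local search on the labels started from scratch.

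**Theorem 2.** *Let $K\ge2$. In Step 3, replace Greedy by a memoryless relabeling rule that makes at most $Q$ queries per call. There is a monotone $k$-submodular instance with $2K+1$ nodes such that, for every $t$, the following holds with probability at least $1-t(Q+1)/k^K$. The algorithm makes at least $t$ swaps, and the best single pair and all iterates up to that point have value at most $\mathrm{OPT}/K$.*

*Consequently, if the algorithm is stopped within $t$ swaps, its expected ratio is at most $1/K+t(Q+1)/k^K$.*

*Proof.* Let $D=S\cup\{o\}$, where $|S|=K$ and $o\notin S$. Let $Z$ be a solution with support $S$, to be chosen later. For solutions on $D$, define
$$h(A)=\begin{cases}K+1,&A=Z,\\ 1+|A\cap Z|,&|A|=K\text{ and }o\in U(A),\\ 0,&\text{otherwise.}\end{cases}$$
Apply Lemma 2 with $n=H=K+1$, and put $W=H(n^2+1)$. Add $K$ further nodes, called stars. Let $f(A)$ be $\hat h$ of the part of $A$ in $D$, plus $W$ for each star in $A$.

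Node $o$ costs 1, nodes of $S$ cost 2, stars cost $4W$, and $B=4WK$. Then $M_0=W$ and $\mathrm{OPT}=KW$. Every solution on $D$ has value at most $W$, and a move that brings in a star has density at most $1/4$. By Lemma 2, Step 2 selects $o$ and then $K-1$ nodes of $S$.

Every solution $A\ne Z$ of size $K$ on $D$ has a swap within $D$ of gain at least 1:

- If $U(A)=S$, replace any node by $o$.
- Otherwise, insert the missing node of $S$ with its label from $Z$. Evict a node of $S$ whose label disagrees with $Z$, or evict $o$ if there is none.

This swap has density at least $1/2$, and all swaps within $D$ respect the budget. So the algorithm keeps swapping within $D$ until some call of the rule on $S$ returns $Z$.

On solutions supported in $S$, the function $f$ equals $H|A|(2n-|A|)$ except at $Z$. Fix the random bits and run the rule on $S$ against this unperturbed function. Its queries and output comprise at most $Q+1$ solutions. If $Z$ is not among them, the run against $f$ is identical and does not return $Z$.

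Averaging over the $k^K$ choices of $Z$, we find one that each call returns with probability at most $(Q+1)/k^K$. A union bound over $t$ calls finishes the proof. ∎

### 4.4 Runs That Halt

Theorems 1 and 2 leave open whether SGLS is good whenever it halts by itself. In the next example, the search reaches a support that carries a solution of value at least $K$, and then gives up its useful seeds one at a time.

**Theorem 3.** *For all $K\ge2$ and $0<\epsilon\le1$, there are a monotone $k$-submodular instance with $3K-1$ nodes and a fixed scanning order for which SGLS halts after $2K-2$ swaps and returns value at most $(1+\epsilon)\mathrm{OPT}/K$.*

*Proof.* Put $m=K-1$ and $\eta=\epsilon/2$. The nodes, in scanning order, are
$$b_1,\dots,b_m,\ z,\ v_1,\dots,v_K,\ w_1,\dots,w_m.$$
Let $f_0$ be the following weighted coverage function. The pair $(b_j,1)$ covers its own element $e_j$, of weight 1. With any other label, $b_j$ covers only a common element $e_0$, of weight $1+\eta$. Node $z$ covers $e_0$ with every label. The nodes $v_i$ and $w_j$ cover nothing, and we call them *null*.

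We plan a sequence of supports. Start with $S_0=\{v_1,\dots,v_K\}$. Obtain $S_1,\dots,S_K$ by replacing $v_1,\dots,v_K$ in turn with $b_m,\dots,b_1,z$. For $1\le j\le m$, obtain $S_{K+j}$ by replacing $b_j$ with $w_j$. If $t'\ge t+2$, then $|S_t\setminus S_{t'}|\ge2$, so no swap skips ahead in this sequence.

Let $h(A)=t$ if $U(A)=S_t$, and $h(A)=0$ on all other supports. Apply Lemma 2 with $n=3K-1$ and $H=K+m$, and set
$$f=f_0+\gamma\hat h,\qquad \gamma=\frac{\eta}{H(n^2+1)}.$$
Then $M_0\le1+2\eta\le2$, so every move has gain at most 2. Since $\hat h$ depends only on the support, Greedy chooses labels according to $f_0$.

Fix an integer $L>4/\gamma$. The costs are
$$c(v_i)=1,\qquad c(b_j)=L^{m+1-j},\qquad c(z)=L^{m+1},$$
$$c(w_j)=c(b_j)\ \ (j<m),\qquad c(w_m)=c(b_m)+1.$$
Let $B=c(S_K)$. Every planned support except the last respects the budget. Giving label 1 to all of $S_K$ shows that $\mathrm{OPT}\ge K$.

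In Step 2, each $v_i$ has density at least $\gamma$, and every other node has density at most $2/L<\gamma$. So Step 2 selects $S_0$.

We claim that at $S_t$, for $t<K+m$, the best swap is the planned one. First, the planned swap has gain at least $\gamma$. For $t<K$, it evicts a null node. For $t=K+j-1$, it evicts $b_j$, which was scanned first and so covers $e_0$, an element that $z$ also covers. In both cases $f_0$ does not fall and $h$ rises by 1.

Let $x$ be the planned entering node. Any other exchange of nodes fails to increase $h$, and is of one of three types.

- It brings in a null node. Then its gain is at most 0.
- It brings in $x$, where $x$ is not null, and evicts a different node. The planned swap evicts a null node, so it is at least as good for $f_0$ and strictly better for $h$.
- It brings in a non-null node other than $x$. Every such node outside $S_t$ costs at least $(L/2)c(x)$. The density is then at most $4/(Lc(x))<\gamma/c(x)$.

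This proves the claim. The algorithm thus reaches $S_{K+m-1}=\{b_m,z,w_1,\dots,w_{m-1}\}$ and halts, because the next planned swap exceeds the budget by 1. In this last iterate only $e_0$ is covered. All three candidates in Step 4 have value at most $1+2\eta=1+\epsilon$. ∎

This run passes through good iterates, which suggests returning the best one. Let $M$ be the maximum of $M_0$ and the values of all iterates. We now determine the worst-case order of $M/\mathrm{OPT}$ on halting runs.

The next lemma follows the exchange argument of [2,3]. It also covers *guarded SGLS*, in which Step 3 sets $A$ to the better of $A-y+(x,d)$ and the output of Greedy.

**Lemma 3.** *Every halting run of SGLS or guarded SGLS has an iterate $A^\circ$ such that*
$$\mathrm{OPT}\le5M+\sum_{x\in U(A^\circ)}\delta_x,$$
*where $\delta_x$ is the gain of the last move, up to $A^\circ$, that brought in $x$.*

*Proof.* If $\mathrm{OPT}\le4M$, take the empty iterate. Assume that $\mathrm{OPT}>4M$. In both algorithms, each iterate $A$ is at least as good as some output of $\mathrm{Greedy}(U(A))$. By Lemma 1, every solution supported in $U(A)$ has value at most $2M$. In particular, $U(A)\ne V$.

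Consider a move chosen at an iterate $A$, when no earlier move has been refused for the budget. Split an optimal solution into its part $T'$ supported in $U(A)$ and the remainder $T''$. Then
$$\mathrm{OPT}\le f(T')+f(A\cup T'')\le3M+\sum_{(x,d)\in T''}\Delta_{x,d}f(A).$$
In Step 2, each summand is at most $\rho\,c(x)$. In Step 3, assign distinct nodes $y_x\in U(A)$ to the nodes $x$ of $T''$, which is possible since $|A|=K$. Then
$$\Delta_{x,d}f(A)\le\Delta_{x,d}f(A-y_x)\le\rho\,c(x)+f(A)-f(A-y_x). \tag{3}$$
By submodularity, the differences $f(A)-f(A-y_x)$ sum to at most $f(A)$. In either step we get $\mathrm{OPT}\le4M+B\max\{\rho,0\}$, and hence
$$\rho\ge(\mathrm{OPT}-4M)/B>0. \tag{4}$$

Since the run halts, some move must therefore be refused for the budget. Let the first such move try to bring $x^\circ$ into the iterate $A^\circ$. Then $c(U(A^\circ))+c(x^\circ)>B$. By (4), the gains $\delta_x$ and the gain of the refused move sum to at least $\mathrm{OPT}-4M$. The gain of the refused move is at most $M_0\le M$. ∎

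**Theorem 4.** *(a) Every halting run of SGLS satisfies $M\ge\mathrm{OPT}/(4\sqrt K+5)$.*

*(b) For every $K\ge6$, there are a two-product PMPCIS instance and a fixed scanning order for which SGLS halts and $M\le16\,\mathrm{OPT}/\sqrt K$.*

*Proof.* (a) The idea is that a sparse random sample of the seeds can realize its recorded gains simultaneously, up to a small loss.

Take $A^\circ$ from Lemma 3, and order $F=U(A^\circ)$ by the time of last entry. For $x\in F$, let $A_x$ be the iterate just before that entry, and let $d_x$ be the label used in the move. Monotonicity gives $\delta_x\le\Delta_{x,d_x}f(A_x)$. All nodes of $F$ that precede $x$ lie in $U(A_x)$.

Form $Z$ by including each pair $(x,d_x)$, for $x\in F$, independently with probability $q=1/\sqrt K$. Fix $x$. Let $Z_x$ be the part of $Z$ that precedes $x$, and put $R=U(Z_x)$ and $A'=A_x-R$. Let $g$ denote the greedy gains of $A_x$. Submodularity, monotonicity and Lemma 1 give
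$$\begin{aligned}\Delta_{x,d_x}f(Z_x)&\ge\Delta_{x,d_x}f(A'\cup Z_x)\\&\ge\Delta_{x,d_x}f(A')-\big[f(A'\cup Z_x)-f(A')\big]\\&\ge\delta_x-2g(R).\end{aligned}$$
We have $\mathbb E[g(R)]\le qf(A_x)\le qM$, and the inclusion of $x$ is independent of $Z_x$. Also $f(Z)\le2M$ by Lemma 1. Hence
$$2M\ge\mathbb E[f(Z)]\ge q\sum_{x\in F}(\delta_x-2qM).$$
So $\sum_{x\in F}\delta_x\le2M/q+2qKM=4M\sqrt K$, and Lemma 3 gives (a).

(b) Let $p_1=p_2=1$, $r=\lfloor\sqrt{K-2}\rfloor\ge2$, and $c_i=4r+i$. Create disjoint blocks of leaves $P_1,\dots,P_r$ of size $r$ and $C_1,\dots,C_r$ of size $r+1$. The sources are as follows.

- There are two *anchors* of cost 1. Anchor $u_1$ reaches all blocks $P_i$, anchor $u_2$ reaches all blocks $C_j$, and both reach one further common leaf.
- There are $K-2$ isolated *fillers* of cost 1.
- For $i,j\in[r]$, the *grid node* $x_{ij}$, in row $i$ and column $j$, reaches $P_i\cup C_j$ and one private leaf. It costs $c_i$.
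- There are $r^2$ *stars* of cost $c_{r+1}$, each with $r+1$ private leaves.

Leaves cost $c_{r+1}$, and $B=K-r^2+r\sum_{i=1}^rc_i$. Greedy scans the anchors first, then the grid nodes by decreasing row index, and then all other nodes.

Step 2 selects the anchors and the fillers, since only they have density at least 1. The common leaf forces the anchors to take different labels. In each iterate, name the products so that $u_d$ has label $d$.

Given the anchors, a grid node gains 2 from itself and its private leaf. With label 1, it gains a further $r+1$ if no node of its column has label 1. With label 2, it gains a further $r$ if no node of its row has label 2. So the first node scanned in each column takes label 1.

We show by induction that Step 3 fills the rows in increasing order. Suppose that the support consists of the anchors, rows $1,\dots,i-1$, a proper subset of row $i$, and fillers. The present nodes of row $i$ are the first grid nodes scanned, so they all have label 1. If $i=1$, a missing node of row $i$ has marginal gain $r+3$. If $i\ge2$, every column contains label 1, and such a node has marginal gain $r+2$. In both cases, no node outside the support has a larger marginal gain.

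The gain of a swap equals
$$\Delta_{x,d}f(A)-\big[f(A+(x,d))-f(A-y+(x,d))\big].$$
The bracket is at least 1, so bringing in a filler or a leaf has no positive gain. If $x$ is a source, the bracket equals 1 when $y$ is a filler and is at least 2 otherwise. Among the missing grid nodes and the stars, the nodes of row $i$ are strictly cheapest. So the best swap replaces a filler by a node of row $i$. It has positive gain and respects the budget, which completes the induction.

Once the grid is full, the cost is exactly $B$. Only a star can enter with positive gain, and a star costs more than any seed. So the algorithm halts.

The best single pair and every iterate have profit at most
$$2(2r^2+r+1)+K+r^2\le 6r^2+4r+4,$$
because $K\le r^2+2r+2$. For $r\ge3$ this is at most $8r^2$. The budget is at least $4r^3$ and a star costs at most $6r$, so at least $\lfloor2r^2/3\rfloor\ge r^2/2$ stars are affordable. Hence $\mathrm{OPT}\ge r^2(r+2)/2$, and $M/\mathrm{OPT}\le16/(r+2)\le16/\sqrt K$. For $r=2$ we have $K\le10$, and the bound follows from $M\le\mathrm{OPT}$. ∎

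### 4.5 Restoring a Constant Ratio

All of our examples rely on a relabeling that cancels the gain of a swap. One extra comparison prevents this, and it yields slightly more than the ratio stated in [2].

**Theorem 5.** *For every monotone $k$-submodular objective and all scanning orders, guarded SGLS halts and returns value at least $\mathrm{OPT}/6$. If it ignores swaps of gain below $\epsilon M_0/K$, where $\epsilon>0$, then it makes at most $K^2/\epsilon$ swaps and returns value at least $\mathrm{OPT}/(6+\epsilon)$.*

*Proof.* Each accepted move now raises $f(A)$ by at least its gain. So no solution repeats in Step 3, the run halts, and the returned value is $M$. In Lemma 3 we have $\sum_x\delta_x\le f(A^\circ)\le M$, and therefore $\mathrm{OPT}\le6M$.

With the threshold, each swap adds at least $\epsilon M_0/K$ to a value that never exceeds $KM_0$, which bounds the number of swaps. Let $\rho$ be the largest density of a swap that is not ignored, or 0 if there is none. Then (3) holds with an extra term $\epsilon M/K$ on the right. The proof of Lemma 3 goes through with $(4+\epsilon)M$ in place of $4M$, and gives $\mathrm{OPT}\le(6+\epsilon)M$. ∎

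## 5 Conclusion

We have determined the worst-case behavior of the Singleton+Greedy-Local-Search algorithm. For $k\ge2$ and $K\ge9$, no scanning order or stopping rule lifts its ratio on PMPCIS above $1/K$. For general monotone $k$-submodular objectives, a memoryless relabeling rule can noticeably improve on this only with exponentially many queries or swaps. On halting runs with a worst-case order, the best iterate has ratio $\Theta(1/\sqrt K)$. Keeping the swapped labels when they are better restores a constant ratio.

Our halting examples use a scanning order chosen together with the instance. It remains open whether halting runs can be equally bad under a uniformly random order. The exact ratio of guarded SGLS is also open.
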